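# Convergence of Measure Propagation from a Single Tangent Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Subramanya and Bilmes that alternating minimization of their graph-regularized Kullback-Leibler objective satisfies the five-points property and converges to the global minimum. We observe that each iterate exactly minimizes the objective plus an affine function, and that these affine functions telescope. The argument needs no three-points property, four-points property, auxiliary divergence or update formula. A test for convergence and an $O(1/n)$ rate follow from the same inequality.

## 1 Introduction

In graph-based *semi-supervised learning* (SSL), a few vertices of a weighted graph carry labels, and the remaining labels are inferred by asking neighboring vertices to agree [1]. *Measure propagation* (MP), introduced by Subramanya and Bilmes [2], places class distributions at the vertices and measures disagreement by the Kullback-Leibler divergence (KLD). Its objective is optimized by alternating minimization (AM). The main theorem of their paper [3] (Theorem 3.1 there; see also [4]) states that this iteration has the *5-points property* (5-pp) of Csiszár and Tusnády [5], and that its values converge to the global minimum from any positive starting point.

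The standard proof of such a theorem has four stages: (a) choose an auxiliary divergence, (b) prove a 3-points property (3-pp) relating it to the first half-step, (c) prove a 4-points property (4-pp) relating it to the second half-step, and (d) add the two, so that the auxiliary divergence cancels, and deduce convergence.

The purpose of this paper is to remove stages (a)–(c). We add to the objective an affine function, chosen so that the current iterate is optimal in both blocks of variables at once. Convexity then makes that iterate a global minimizer of the modified objective, and this statement gives the 5-pp. The only outside facts used are the basic properties of KLD and entropy, and the fact that a convex function lies above its tangent planes.

## 2 Graph-based SSL by Measure Propagation

We keep the notation of [3]. The graph has vertices $1,\dots,m$ and symmetric weights $w_{ij}\ge 0$, with $w_{ij}=0$ for non-edges. The set of classes $Y$ is finite, and $\triangle$ is the simplex of probability distributions on $Y$. Each vertex $i\le l$ has a label $r_i\in\triangle$. Given $\mu,\nu,\alpha\ge0$, put $\mathbf W'=\mathbf W+\alpha\mathbf I$ and $d_j=\sum_i w'_{ij}$. For $\mathrm p,\mathrm q\in\triangle^m$, the MP objective is

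$$
\mathcal C_2(\mathrm p,\mathrm q)=\sum_{i=1}^l D_{KL}(r_i\|q_i)+\mu\sum_{i,j=1}^m w'_{ij}D_{KL}(p_i\|q_j)-\nu\sum_{i=1}^m H(p_i).
$$

Here $D_{KL}(p\|q)=\sum_y p(y)\log\frac{p(y)}{q(y)}$ and $H(p)=-\sum_y p(y)\log p(y)$. As usual, $0\log(0/b)=0$, $a\log(a/0)=+\infty$ for $a>0$, and terms of weight zero are omitted. The function $\mathcal C_2$ is a relaxation of $\mathcal C_1(\mathrm p)\triangleq\mathcal C_2(\mathrm p,\mathrm p)$. We write $\mathcal C_2^*$ for its infimum, which is finite because $\mathcal C_2\ge-\nu m\log|Y|$.

We write $\mathrm q>0$ when every $q_i(y)$ is positive. Starting from $\mathrm q^{(0)}>0$, AM chooses, for $n\ge1$,

$$
\mathrm p^{(n)}\in\operatorname*{argmin}_{\mathrm p\in\triangle^m}\mathcal C_2(\mathrm p,\mathrm q^{(n-1)}),\qquad
\mathrm q^{(n)}\in\operatorname*{argmin}_{\mathrm q\in\triangle^m}\mathcal C_2(\mathrm p^{(n)},\mathrm q). \tag{1}
$$

We assume that $\mu d_j>0$ for all $j$, so that every vertex takes part in the graph term. The remark after Theorem 3.1 removes this assumption from that theorem. Three elementary facts will be used.

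**Convexity.** For $a,b\ge0$ we have $a\log(a/b)=\sup_{t>0}(a\log t+a-tb)$, a supremum of linear functions of $(a,b)$. Taking $b=1$ covers the entropy terms. Hence $\mathcal C_2$ is jointly convex and lower semicontinuous, and the minima in (1) and $\mathcal C_2^*$ are attained. It is differentiable wherever $\mathrm p,\mathrm q>0$.

**Positivity.** All iterates are positive, by induction. If $\mathrm q>0$ and $p_i(y)=0$, then moving a small mass $\epsilon$ of $p_i$ onto $y$ changes $\mathcal C_2$ by $(\nu+\mu d_i)\epsilon\log\epsilon+O(\epsilon)<0$, so $\mathrm p$ is not a minimizer. If $\mathrm p>0$ and $\mathrm q$ has a zero entry, then $\mathcal C_2(\mathrm p,\mathrm q)=+\infty$, so $\mathrm q$ is not a minimizer.

**Affine differences.** For $\mathrm q,\mathrm q'>0$, the difference $\mathcal C_2(\mathrm p,\mathrm q)-\mathcal C_2(\mathrm p,\mathrm q')$ is a finite affine function of $\mathrm p$, because the entropies cancel. Explicitly, with $r_j\triangleq0$ for $j>l$,

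$$
\mathcal C_2(\mathrm p,\mathrm q)-\mathcal C_2(\mathrm p,\mathrm q')=\sum_{j,y}\Big(r_j(y)+\mu\sum_i w'_{ij}p_i(y)\Big)\log\frac{q'_j(y)}{q_j(y)}. \tag{2}
$$

We now compare our argument with earlier ones. The proof in [3] obtains the 3-pp and the 4-pp by two limiting arguments along segments, and then invokes a convergence theorem of [5]. The shortest complete proof we know for an objective of this kind is that of Harangi, Niu and Bai [6, Propositions 13 and 14, Theorem 3], who treat a weighted sum of KLDs between two families of distributions; see [7] for a tutorial account of the same scheme. They solve both half-steps in closed form and introduce an auxiliary divergence. The first formula gives the 3-pp as an identity. The second, together with $\log t\ge1-1/t$ and a rearrangement of a triple sum, gives the 4-pp. Below, one tangent-plane inequality replaces all of these steps.

The relevance of joint convexity is known. Eggermont and LaRiccia [8] use it to obtain the 4-pp for Bregman distances (see Byrne's survey [9]), and it underlies the analysis of Bauschke, Combettes and Noll [10]. Closest in spirit is the criterion of Léger and Aubin-Frankowski [11, Theorem 2.14]. It derives the 5-pp for a smooth, nondegenerate cost $\phi$ of nonnegative cross-curvature from convexity of the marginal function $\inf_y\phi(x,y)$ along curves called $c$-segments. They note that Bregman divergences have zero cross-curvature, which is the geometric counterpart of (2). Our proof can be viewed as a direct treatment of this flat case that needs neither the geometry nor the marginal function.

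Two further ingredients are borrowed. Passing from the 5-pp to convergence goes back to [5], and the telescoping form with an $O(1/n)$ rate is in [11, Theorem 2.3]. That a blockwise minimizer of a differentiable convex function is a global minimizer is standard in coordinate descent (see, e.g., [12]), where it is applied to limit points. Our contribution is to apply it to *every iterate*, after an affine change of the objective. We have not seen this step in earlier work.

## 3 Global Convergence of AM on $\mathcal C_2$

We first prove the convergence theorem and then derive a test for convergence. We end with a comment on the relation between $\mathcal C_1$ and $\mathcal C_2$.

Convexity alone does not make a fixed point of AM optimal. Consider the instance

$$
m=2,\quad l=1,\quad |Y|=2,\quad r_1=(1,0),\quad w_{12}=1,\quad w_{11}=w_{22}=0,\quad \mu=\nu=1. \tag{3}
$$

For every $\alpha$, the point $p_1=p_2=q_1=q_2=(1,0)$ is optimal in each block and has value $0$. Making all four distributions uniform gives the smaller value $-\log2$. The obstruction is that $\mathcal C_2$ is not differentiable on the boundary. We avoid it by working only at the iterates, which are positive.

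The following is Theorem 3.1 of [3]. Part (a) is printed there with $\mathrm p^{(0)}$ in place of $\mathrm q^{(0)}$. The recursion defines no $\mathrm p^{(0)}$, and both the proof sketch in [3] and the 5-pp of [5] call for $\mathrm q^{(0)}$.

**Theorem 3.1 (Convergence of AM on $\mathcal C_2$).** *Let $\mathrm q^{(0)}>0$ and let $\mathrm p^{(n)},\mathrm q^{(n)}$ satisfy (1). Then*

*(a)* $\mathcal C_2(\mathrm p,\mathrm q)+\mathcal C_2(\mathrm p,\mathrm q^{(0)})\ge\mathcal C_2(\mathrm p,\mathrm q^{(1)})+\mathcal C_2(\mathrm p^{(1)},\mathrm q^{(1)})$ *for all* $\mathrm p,\mathrm q\in\triangle^m$, *and*

*(b)* $\lim_{n\to\infty}\mathcal C_2(\mathrm p^{(n)},\mathrm q^{(n)})=\mathcal C_2^*$.

*Proof*: Write $c_n=\mathcal C_2(\mathrm p^{(n)},\mathrm q^{(n)})$. Fix $n\ge1$ and define

$$
G(\mathrm p,\mathrm q)\triangleq\mathcal C_2(\mathrm p,\mathrm q)+\big[\mathcal C_2(\mathrm p,\mathrm q^{(n-1)})-\mathcal C_2(\mathrm p,\mathrm q^{(n)})\big].
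$$

The bracket is affine in $\mathrm p$, so $G$ is convex, and it is differentiable at the positive point $z=(\mathrm p^{(n)},\mathrm q^{(n)})$. Its two sections through $z$ are

$$
G(\mathrm p,\mathrm q^{(n)})=\mathcal C_2(\mathrm p,\mathrm q^{(n-1)}),\qquad G(\mathrm p^{(n)},\mathrm q)=\mathcal C_2(\mathrm p^{(n)},\mathrm q)+\text{const}.
$$

By (1), these are minimized at $\mathrm p^{(n)}$ and $\mathrm q^{(n)}$ respectively. So both inner products are nonnegative in the tangent-plane inequality

$$
G(\mathrm p,\mathrm q)\ge G(z)+\langle\nabla_{\mathrm p}G(z),\mathrm p-\mathrm p^{(n)}\rangle+\langle\nabla_{\mathrm q}G(z),\mathrm q-\mathrm q^{(n)}\rangle .
$$

Since $G(z)=\mathcal C_2(\mathrm p^{(n)},\mathrm q^{(n-1)})\ge c_n$, we obtain, for all $\mathrm p,\mathrm q\in\triangle^m$,

$$
c_n\le\mathcal C_2(\mathrm p,\mathrm q)+\mathcal C_2(\mathrm p,\mathrm q^{(n-1)})-\mathcal C_2(\mathrm p,\mathrm q^{(n)}). \tag{4}
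$$

The case $n=1$ is (a).

For (b), take $(\mathrm p,\mathrm q)$ to be a minimizer $(\mathrm p^*,\mathrm q^*)$ of $\mathcal C_2$ and sum (4) over $n=1,\dots,N$. By (1) the $c_n$ are nonincreasing, so

$$
0\le N(c_N-\mathcal C_2^*)\le\mathcal C_2(\mathrm p^*,\mathrm q^{(0)})-\mathcal C_2(\mathrm p^*,\mathrm q^{(N)})\le\mathcal C_2(\mathrm p^*,\mathrm q^{(0)})-\mathcal C_2^* .
$$

The right side is finite and independent of $N$. Hence $c_N\to\mathcal C_2^*$. $\square$

**Remark (Vertices with $\mu d_j=0$).** Such vertices contribute a summand $g(\mathrm p)+h(\mathrm q)$, made of their entropy and label terms, in variables that occur nowhere else. For $n\ge1$, $\mathrm p^{(n)}$ minimizes $g$ and $\mathrm q^{(n)}$ minimizes $h$, and $h$ is finite at every iterate. Therefore

$$
g(\mathrm p^{(n)})+h(\mathrm q^{(n)})\le g(\mathrm p)+h(\mathrm q)+h(\mathrm q^{(n-1)})-h(\mathrm q^{(n)}),
$$

which is (4) for this summand. Adding (4) for the remaining vertices gives (4) for $\mathcal C_2$. Thus Theorem 3.1 holds for all $\mu,\nu,\alpha,w_{ij}\ge0$.

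Inequality (4) also bounds the error in terms of the iterates alone. Let $\delta(j\le l)$ be $1$ for labeled vertices and $0$ otherwise.

**Theorem 3.2 (Test for Convergence and Rate).** *In the setting of Section 2, for all $0\le k<n$,*

$$
\mathcal C_2(\mathrm p^{(n)},\mathrm q^{(n)})-\mathcal C_2^*\le\frac1{n-k}\sum_{j=1}^m\big(\delta(j\le l)+\mu d_j\big)\log\max_y\frac{q_j^{(n)}(y)}{q_j^{(k)}(y)} .
$$

*In particular, if every $q_j^{(0)}$ is uniform, the error after $n$ iterations is at most $\big(l+\mu\sum_jd_j\big)(\log|Y|)/n$.*

*Proof*: Summing (4) at $(\mathrm p^*,\mathrm q^*)$ over iterations $k+1,\dots,n$ gives

$$
(n-k)(c_n-\mathcal C_2^*)\le\mathcal C_2(\mathrm p^*,\mathrm q^{(k)})-\mathcal C_2(\mathrm p^*,\mathrm q^{(n)}).
$$

Expand the right side by (2). For each $j$, the coefficients of the logarithms are nonnegative and sum over $y$ to $\delta(j\le l)+\mu d_j$. Bounding each logarithm by its maximum over $y$ gives the first claim. For the second, take $k=0$ and use $q_j^{(n)}(y)\le1$. $\square$

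The case $k=n-1$ is the test of [3, Theorem 3.2], which is printed with $d_j$ in place of $\mu d_j$. Each maximum is at least $1$, so our bound implies the printed one when $\mu\le1$. This range includes all values used in the experiments of [3].

For general $\mu$ the factor is needed. Take $\nu=0$, $\alpha=2$ and two classes. Let the graph consist of an isolated labeled vertex, with uniform label and uniform start, and two unlabeled vertices joined by a unit edge, started at $(\frac89,\frac19)$ and $(\frac19,\frac89)$. Then $\mathcal C_2^*=0$ and the iterates do not depend on $\mu$. The first unlabeled vertex has $p^{(1)}=(\frac23,\frac13)\ne(\frac59,\frac49)=q^{(1)}$. So $c_1$ is a positive multiple of $\mu$, while the printed bound is independent of $\mu$.

Finally, Theorem 3.5 of [3] makes a separate claim: that for some finite $\alpha$ the minimizer of $\mathcal C_2$ has $\mathrm p=\mathrm q$, and hence minimizes $\mathcal C_1$. The convergence theorem does not depend on this claim, and instance (3) shows that it fails in general. Suppose that $(\mathrm p,\mathrm p)$ minimizes $\mathcal C_2$ there, for some $\alpha\ge0$. By Gibbs' inequality, the unique optimal $q_j$ for a given $\mathrm p$ is proportional to $r_j+\mu\sum_iw'_{ij}p_i$. Thus

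$$
(1+\alpha)p_2=p_1+\alpha p_2,\qquad (2+\alpha)p_1=r_1+p_2+\alpha p_1 .
$$

These equations force $p_1=p_2=r_1$, which is the non-optimal point exhibited after (3). The limit in Theorem 3.1 is therefore the minimum of $\mathcal C_2$, and it can lie strictly below the minimum of $\mathcal C_1$ for every finite $\alpha$.
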